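# INFEASIBLE SEARCH STARTS MAKE DISCRETE FLOW MATCHING TRACTABLE FOR NEAR-EXTREMAL $C_4$-FREE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to extremal graph search trains a permutation-equivariant denoiser, samples by discrete flow matching, and repairs the samples greedily. Its generators improve when they propose graphs that violate the constraint. We prove that such proposals can remove a computational barrier. Fix $\varepsilon>0$, let $n$ be large, and let $X$ be any given $C_4$-free graph with $n$ vertices and at least $n^{4/3}$ edges. We construct a distribution of infeasible graphs for which a randomized polynomial-time equivariant denoiser has loss within $n^{-5}$ of the Bayes optimum throughout the flow. For every denoiser this accurate, $n^7$ sampling steps and greedy repair return a $1-\varepsilon$ fraction of the edges of a copy of $X$ with high probability. In particular, one algorithm comes within a factor $1-\varepsilon$ of the extremal number at every large order. Feasible training data behave differently. If $X$ has $n^{4/3+\Omega(1)}$ edges, every relabeling-invariant distribution of $C_4$-free graphs containing half of a copy of $X$ has an early time window in which all polynomials up to degree $n^{\Omega(1)}$ are far from the Bayes denoiser.

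## 1 INTRODUCTION

Learned search for extremal structures pairs a generator with a local improvement procedure (Charton et al., 2024, building on Wagner, 2021). Anonymous (2027) implement the generator by equivariant discrete flow matching and obtain optimal or best-known $C_4$-free graphs on up to 42 vertices. They also report a surprising effect. When the generator is rewarded for quality after repair, its proposals become denser and less often feasible, and the repaired graphs get better.

Whether this design can work at large orders is unclear. Random greedy construction gives only $n^{4/3+o(1)}$ edges (Picollelli, 2011), while the optimum is $(1/2+o(1))n^{3/2}$. Supplying an optimal training graph does not settle the matter. An equivariant denoiser must locate an unknown relabeling of that graph inside dense noise. Moreover, the usual guarantee that low loss implies good samples requires accuracy along the whole flow, including times at which the graph is barely identifiable.

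We show that the difficulty can be removed by changing only the training distribution. We surround the target with a dense random *scaffold* that encodes the identities of its vertices. As the noise decreases, these identities become readable in stages, and each stage has a tractable posterior. The scaffold creates many four-cycles. The greedy refiner, which is not told where the scaffold is, removes those cycles while keeping almost all of the target.

Our contributions are:

1. **Tractable search starts.** For fixed $\varepsilon$ and any given $C_4$-free graph with at least $n^{4/3}$ edges, we construct training data with a polynomial-time denoiser of excess loss at most $n^{-5}$ at all times (Theorem 1).
2. **A guarantee from loss to refined quality.** With $n^7$ steps, every denoiser meeting this loss bound recovers a $1-\varepsilon$ fraction of the target after repair, with high probability. Taking known algebraic graphs as targets gives near-extremal output at every large order (Corollary 2).
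3. **A barrier for feasible data.** For targets with $n^{4/3+\Omega(1)}$ edges, no invariant distribution of feasible graphs containing half of the target has an accurate low-degree polynomial denoiser at all times (Theorem 3).

## 2 RELATED WORK

**Computational limits of denoising.** Ghio et al. (2024) identify hard phases along diffusion paths. Montanari & Vu (2025) show, under hardness assumptions, that an easily sampled distribution can defeat denoising-based samplers. They also note that a drift with poor loss can sample correctly, so good samples and low loss must be established together. We do so for a modified distribution from which a fixed repair procedure recovers the target.

**Symmetry in graph generation.** Honoré et al. (2026) relax equivariance, and Zhou et al. (2026) canonicalize the data before applying a nonequivariant model. Our denoiser remains equivariant, and vertex identities are carried by ordinary edges subject to the same noise. The scaffold borrows identification through high-degree vertices from Babai et al. (1980), superposition coding from Cover (1972), and random padding from Wyner (1975).

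**Low-degree estimation.** Our lower bound uses the cumulant method of Schramm & Wein (2022). Huleihel (2026) applies it to general planted subgraphs at fixed noise levels. We treat all spanning $C_4$-free graphs at vanishing signal. Cumulant bounds for random permutations appear in Féray (2018); we prove the quantitative form needed here.

## 3 METHOD

Graphs on $[n]$ are vectors in $\{0,1\}^M$, where $M=\binom n2$. We write $e(X)$ for the number of edges, and $\mathrm{ex}(n,C_4)$ for its maximum over $C_4$-free graphs.

### 3.1 DENOISING, SAMPLING, AND REFINEMENT

We use the corruption, sampler and refiner of Anonymous (2027), whose flow follows Gat et al. (2024).

**Training.** Draw $Y\sim\mu$. The corrupted graph $Z_t$ independently keeps each entry with probability $t$ and otherwise replaces it by a fair bit. A denoiser returns probabilities $d_e(z,t)$. Cross-entropy is minimized by the Bayes denoiser $d^*_e(z,t)=\Pr(Y_e=1\mid Z_t=z)$. The *excess loss* of $d$ is
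$$\mathcal E(d,t)=\frac1M\sum_e\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(d^*_e(Z_t,t))\,\big\|\,\mathrm{Ber}(d_e(Z_t,t))\big).\tag{1}$$
An equivariant denoiser has the same cross-entropy on a corpus and on its random relabelings. We therefore consider relabeling-invariant $\mu$.

**Inference.** Start from fair bits. At step $i=0,\dots,K-1$, independently select each pair with probability $\eta_i=1/(K-i)$ and redraw it from $d_e(z,i/K)$.

We call $d$ *polynomial-time* if a randomized algorithm draws a bit of mean $d_e(z,t)$ in time polynomial in $n$ and the bit length of the rational number $t$. This is all the sampler needs. Repetition also estimates $d_e$ to any inverse-polynomial accuracy.

**Refinement.** While a four-cycle exists, delete an edge lying in the most four-cycles. Then add edges greedily while preserving feasibility. Our results allow arbitrary tie-breaking and any order of additions.

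### 3.2 A SCAFFOLD THAT ENCODES VERTEX IDENTITIES

Fix $\varepsilon\in(0,1)$ and a $C_4$-free target $X$. Set
$$k=\lceil2/\varepsilon\rceil,\qquad L=k+3,\qquad r=\lceil15\log_2n\rceil,\qquad\gamma=1/(50k).$$
Implicit constants and running-time exponents may depend on $k$.

**The template.** Delete the edges at vertices of degree at least $2\sqrt n$. There are at most $2n$ such edges (Lemma 4). Split the vertices into $k$ balanced parts and keep only edges between parts. A random split keeps at least a $1-1/k$ fraction on average, and conditional expectations find such a split efficiently. Pad each part with isolated vertices to size $n_1=\lceil n/k+n^{2/3}\rceil$.

Call the resulting graph $T$, its parts $D_1,\dots,D_k$, and its vertices *labels*. Let $\bar p=O(n^{-1/2})$ be the mean of $T(b,b')$ over two independent uniform labels. Give the labels and the *colors* $1,\dots,k$ distinct *names* in $\mathbb F_2^r$.

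**Latent variables.** Draw $\theta=(\theta_1,\dots,\theta_L)$ in levels. All choices below are uniform.

- **Level 1.** Choose disjoint sets $A,B\subset[n]$ of sizes $\lceil n^{0.6}\rceil$ and $\lceil n^{0.56}\rceil$. The other vertices form the *core*. Each $x\in A$ draws an index $l(x)\in[2r]$. Set $\alpha_x=\frac18+\frac{l(x)}{16r}$ on $A$, $\alpha_y=\frac18$ on $B$, and $\alpha_u=0$ on the core.
- **Level 2.** Each $y\in B$ draws $c_y\in\mathbb F_2^{2r}$.
- **Level 3.** Each core vertex draws a color and a *pad* in $\mathbb F_2^r$. Let $V_i$ be the vertices of color $i$.
- **Level $3+i$, for $1\le i\le k$.** Label $V_i$ by an injection into $D_i$, and give each of its vertices a fresh pad. If $|V_i|>n_1$, use independent labels instead.

A core vertex thus has two *words* $\omega=(\text{name},\text{pad})$, one for its color and one for its label. The *tag* of a level-$j$ word at $y\in B$ is
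$$\beta_j(-1)^{\langle c_y,\omega\rangle},\qquad\beta_j=\tfrac1{16}n^{-(j-3)\gamma}.$$

**Edges.** Given $\theta$, draw edges independently with probabilities
$$\Gamma_{uv}=\begin{cases}T(\text{label of }u,\text{label of }v)&\text{if }u,v\text{ are in the core},\\ \bar p+\alpha_u+\alpha_v+\zeta_{uv}&\text{otherwise.}\end{cases}\tag{2}$$
For $x\in A$ and $y\in B$, set $\zeta_{xy}=\frac1{16}(-1)^{c_y(l(x))}$. For a core vertex $u$ and $y\in B$, let $\zeta_{uy}$ be the sum of the two tags of $u$ at $y$. Set $\zeta=0$ elsewhere. These probabilities lie in $[0,1]$ for large $n$.

The resulting law $\mu_X$ is relabeling-invariant and efficiently samplable given $X$. Its graphs have $\Theta(n^{1.6})$ edges with high probability, so they are far from feasible.

### 3.3 DENOISING ONE LEVEL AT A TIME

Define thresholds
$$\tau_1=n^{-0.49},\qquad\tau_j=n^{-0.28+(j-2)\gamma}\quad(2\le j<L),\qquad\tau_L=1.$$
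Thus $\tau_{L-1}=n^{-0.26}$. Level $j$ can be read from $Z_t$ once $t>\tau_j$. Until then, the later levels change its posterior little enough that importance sampling can correct for them.

**Algorithm 1** Drawing a clean graph given $(z,t)$

1. Let $i$ be the first level with $t\le\tau_i$.
2. Decode $\theta_1,\dots,\theta_{i-1}$ from $z$.
3. Draw polynomially many completions. In each, sample the levels in order from their posteriors in models that omit the later levels.
4. Select one completion in proportion to its importance weight.
5. Draw the edges from their product posterior given that completion and $z$.

Colors are drawn before labels because each color class is an independent set. Its labels then interact only through injectivity, and their posterior becomes a weighted matching distribution. Appendix B specifies each step.

## 4 GUARANTEES

### 4.1 INFEASIBLE DATA ARE TRACTABLE AND REPAIRABLE

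**Theorem 1 (tractable search starts).** *Fix $\varepsilon\in(0,1)$. Let $n$ be sufficiently large, and let $X$ be a $C_4$-free graph on $n$ vertices with $e(X)\ge n^{4/3}$. Train on $\mu_X$.*

*(i) Given $X$, there is a polynomial-time equivariant denoiser with $\mathcal E(d,t)\le n^{-5}$ for every rational $t\in[0,1)$.*

*(ii) Let $K=n^7$, and let $d$ be any denoiser with $\mathcal E(d,i/K)\le n^{-5}$ for all $i<K$. With probability $1-o(1)$, the refined output contains a copy of a subgraph of $X$ with at least $(1-\varepsilon)e(X)$ edges.*

Part (ii) assumes only low loss on corrupted training graphs. It places no condition on the architecture or on behavior at other inputs. We prove (ii) in Appendix A and (i) in Appendix B.

**Corollary 2 (one algorithm for all large orders).** *For each fixed $\varepsilon\in(0,1)$, there are invariant training distributions and one polynomial-time equivariant denoising algorithm with the following property. For every large $n$, its excess loss is at most $n^{-5}$ at all rational times, and $n^7$ steps followed by refinement give at least $(1-\varepsilon)\,\mathrm{ex}(n,C_4)$ edges with probability $1-o(1)$.*

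*Proof.* Let $q$ be the largest prime with $q^2+q+1\le n$, so that $q\sim\sqrt n$. The polarity graph of order $q$ is efficiently constructible, is $C_4$-free, and has $q(q+1)^2/2$ edges (Erdős et al., 1966). Pad it to $n$ vertices and apply Theorem 1 with $\varepsilon/2$. Finally, $\mathrm{ex}(n,C_4)\le(1/2+o(1))n^{3/2}$ (Kővári et al., 1954). □

### 4.2 FEASIBLE DATA HAVE A HARD WINDOW

**Theorem 3 (low-degree barrier).** *Fix $0<\delta\le1/12$. Let $\mathcal X$ be a family of at most $n^n$ graphs on $[n]$ with $m$ edges each. Let $\mu$ be a relabeling-invariant distribution of $C_4$-free graphs, each containing at least $m/2$ edges of some copy of a member of $\mathcal X$. Suppose*
$$\sqrt{n/m}\,\log n\le t\le n^{-1/6-\delta}.$$
*Then all polynomials $(f_e)$ of degree at most $n^{\delta/3}$ satisfy*
$$\sum_e\mathbb E\big(f_e(Z_t)-d^*_e(Z_t,t)\big)^2\ge(1/4-o(1))\,m.$$

For large $n$, the window is nonempty whenever $m\ge n^{4/3+3\delta}$. By Pinsker's inequality, a $[0,1]$-valued denoiser of this degree has excess loss at least $n^{-2/3}$ there. The theorem covers every corpus of at most $n^n$ refined graphs with at least $m$ edges each, by taking $\mathcal X$ to consist of their $m$-edge subgraphs. It also covers any scaffold that leaves the training graphs feasible. The proof is in Appendix C.

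## 5 CONCLUSION AND LIMITATIONS

Repair changes which constructions can be generated by efficient, accurate denoising. Through suitable infeasible starts, a $1-\varepsilon$ fraction of any given $C_4$-free graph with at least $n^{4/3}$ edges can be reproduced in this way. This suggests training on inputs to local search as well as on its outputs.

**Limitations.** The target is supplied, so we establish tractable generation rather than discovery. Our denoiser is a general algorithm with a large polynomial running time. We do not show that a fixed-width network represents it, or that reward fine-tuning finds this scaffold. Theorem 3 concerns low-degree polynomials, a standard restricted model, and is not a lower bound for all efficient algorithms. It does not exclude good samples from a denoiser with high loss, or sparse feasible starts whose edges are mostly supplied by the refiner. Dense Ramsey targets are not covered.

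## A FROM DENOISING LOSS TO REFINED QUALITY

### A.1 HIGH-DEGREE VERTICES

**Lemma 4.** *Let $\Delta\ge2\sqrt n$. A $C_4$-free graph has at most $2n/\Delta$ vertices of degree at least $\Delta$, and they meet at most $2n$ edges.*

*Proof.* Two neighborhoods share at most one vertex, so any $h$ vertices have degree sum at most $n+\binom h2$. This is at most $2n$ for $h\le\sqrt n+1$. Taking $h=\lfloor2n/\Delta\rfloor+1$ proves the first claim by contradiction. The second follows from the same bound. □

### A.2 GREEDY REPAIR PRESERVES THE CORE

**Lemma 5.** *Suppose $Y-W$ is $C_4$-free, $|W|=w\ge1$, and $n\ge3$. The refiner deletes at most $1+4(2n\sqrt w+w^2)\ln n$ edges of $Y-W$.*

*Proof.* Consider the graph at any point of the deletion phase. Let $h$ be the largest number of four-cycles through an edge, and let $F$ count four-cycles containing an edge outside $W$. Such a cycle meets $W$ in one vertex or in two adjacent vertices. Write $F=F_1+F_2$ accordingly. Then $F_2\le hw^2$.

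Let $d_x$ count the neighbors of $x\in W$ outside $W$. Put $s=\sum_xd_x$ and $c=\sum_x\binom{d_x}2$. Cauchy–Schwarz gives $s\le w+\sqrt{2wc}$. We have $F_1\le hs$. Also $F_1\le c$, because two vertices of $Y-W$ have at most one common neighbor there.

If $c\le n^2$, then $F_1\le hs\le2hn\sqrt w$. If $c>n^2$, then $s\le2\sqrt{wc}$. Convexity over the at most $n^2/2$ outside pairs then gives at least $c^2/(2n^2)$ four-cycles alternating between $W$ and its complement. Each uses four of the $s$ crossing edges, so
$$h\ge\frac{2c^2}{n^2s}\ge\frac{c}{n\sqrt w}\ge\frac{F_1}{n\sqrt w}.$$

In both cases $F\le Hh$, where $H=2n\sqrt w+w^2$. Whenever the refiner deletes an edge of $Y-W$, it reduces $F$ by $h\ge F/H$. The count $F$ starts below $n^4$, never increases, and is positive before each such deletion. The bound follows. □

### A.3 LOW LOSS CONTROLS THE SAMPLER

The next lemma is a standard type of discretization estimate; compare Campbell et al. (2022).

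**Lemma 6.** *For any $\mu$, if $K=n^7$ and $\mathcal E(d,i/K)\le n^{-5}$ for all $i<K$, the raw output is within total variation $O(n^{-1/2}\log n)$ of $\mu$.*

*Proof.* An ideal step draws a whole graph $Y$ from the posterior and copies $Y$ on the selected pairs. It maps the law of $Z_{i/K}$ to that of $Z_{(i+1)/K}$. By telescoping, it suffices to sum the distances between ideal and actual steps, each averaged over $Z_{i/K}$.

First replace the joint draw by independent draws from $d^*$. This has no effect unless two pairs are selected, so the error is at most $(M\eta_i)^2$. It is also at most $M/K$, because each version changes $M/(2K)$ pairs in expectation. Use the second bound for the last $J=\lceil n^{9/2}\rceil$ steps and the first for the others. The sum is at most $M^2/J+JM/K=O(n^{-1/2})$.

Replacing $d^*$ by $d$ costs at most $\eta_i\sum_e\mathbb E|d_e-d_e^*|\le\eta_iMn^{-5/2}$ per step, by Pinsker's and Jensen's inequalities. Finally, $\sum_i\eta_i\le1+\ln K$. □

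**Proof of Theorem 1(ii).** By Lemma 6, we may refine $Y\sim\mu_X$. With high probability, $n_1-O(n^{2/3})\le|V_i|\le n_1$ for every $i$. The core is then an induced subgraph of $T$, and each label is omitted with probability $O(n^{-1/3})$. By Markov's inequality, the core has $(1-o(1))e(T)$ edges with high probability. Lemma 5 with $W=A\cup B$ shows that only $O(n^{1.3}\log n)$ of them are deleted. Since $e(T)\ge(1-\varepsilon/2)(e(X)-2n)$ and $e(X)\ge n^{4/3}$, the claim follows. □

## B A POLYNOMIAL-TIME POSTERIOR SAMPLER

Fix $t$ and write $Z=Z_t$. An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$.

### B.1 TRUNCATED MODELS

An edge of clean probability $g$ has corrupted law $\nu_g$, where $\nu_g(1)=(1-t)/2+tg$. Define $\Gamma^{(j)}$, a function of $\theta_{\le j}$, by modifying (2) as follows.

- Omit the contributions to $\zeta$ from levels after $j$. The contribution on $A\times B$ belongs to level 2.
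- On core pairs, use $\bar p$ if $j\le2$. If $j\ge3$, average $T$ by replacing each undrawn label with an independent uniform label of that vertex's color.

Thus $\Gamma^{(1)}_{uv}=\bar p+\alpha_u+\alpha_v$ and $\Gamma^{(L)}=\Gamma$. Put
$$\Lambda_j(z)=\prod_e\nu_{\Gamma^{(j)}_e}(z_e),\qquad N_j(z)=\mathbb E[\Lambda_j(z)\mid\theta_{<j}],\qquad Q_j(\theta_j)=\Pr(\theta_j\mid\theta_{<j})\frac{\Lambda_j(z)}{N_j(z)}.$$
Step 3 of Algorithm 1 samples from the laws $Q_j$.

Let $c_y^{\rm pad}$ be the last $r$ coordinates of $c_y$, and set
$$\Xi=\sum_{\emptyset\ne S\subseteq B}|B|^{-|S|}\,\mathbf 1\Big\{\sum_{y\in S}c_y^{\rm pad}=0\Big\}.$$
Each indicator has mean $2^{-r}$, so $\mathbb E\,\Xi\le3\cdot2^{-r}$. Let $\mathcal G$ be the event that $\Xi\le1/n$ and $|V_i|\le n_1$ for every $i$. Then $\Pr(\mathcal G)=1-O(n^{-14})$. Let $\mathcal G_j$ impose only those conditions determined by $\theta_{<j}$: none for $j\le2$, the first for $j=3$, and both for $j\ge4$.

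### B.2 EARLIER LEVELS CAN BE DECODED

**Lemma 7.** *If $j<L$ and $t>\tau_j$, then $\theta_j$ can be computed from $(Z,\theta_{<j})$ in polynomial time with error probability $O(n^{-14})$.*

*Proof.* **Level 1.** On $\mathcal G$, every $c_y^{\rm pad}$ is nonzero, so the pads make the tags at $y$ independent and centered. With overwhelming probability, $\sum_v\Gamma_{uv}=n\alpha_u+O(n^{0.6})$ for every $u$. Distinct values of $\alpha$ differ by at least $1/(16r)$. By Hoeffding's inequality, the degree of $u$ in $Z$ determines $\alpha_u$ with error $\exp(-\Omega(t^2n/r^2))$. Here $t^2n\ge n^{0.02}$.

**Level 2.** With overwhelming probability, each index is used by at least $|A|/(4r)$ vertices. Averaging $Z_{xy}$ over those with $l(x)=l$ determines $c_y(l)$ with error $\exp(-\Omega(t^2|A|/r))$. Here $t^2|A|\ge n^{0.04}$.

**Levels $j\ge3$.** With overwhelming probability, $|\sum_y(-1)^{\langle c_y,\omega\rangle}|\le|B|/4$ for every $\omega\ne0$. For a vertex $u$ with a level-$j$ word, subtract the known part of the mean from $(Z_{uy})_{y\in B}$. Correlate the result with the sign pattern of each of the polynomially many words. The true word has expected score $(1-o(1))t\beta_j|B|$, and every other word has at most $(1/4+o(1))t\beta_j|B|$. The $o(1)$ accounts for the weaker label tag when $j=3$. Each comparison fails with probability $\exp(-\Omega(t^2\beta_j^2|B|))\le\exp(-\Omega(n^{2\gamma}))$.

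Union bounds complete all three cases. □

### B.3 LATER LEVELS HAVE BOUNDED EFFECT

**Lemma 8.** *If $j\ge2$ and $t\le\tau_{j-1}$, then $\sum_zN_j(z)^2/\Lambda_{j-1}(z)=O(1)$ on $\mathcal G_j$.*

*Proof.* Fix $\theta_{<j}$ and draw two independent copies of $\theta_j$. Let $a=\Gamma^{(j)}-\Gamma^{(j-1)}$ for the first copy, and define $a'$ likewise. Let $\sigma_e^2\ge1/5$ be the variance of $z_e$ under $\Lambda_{j-1}$. Summing over each bit gives
$$\sum_z\frac{N_j(z)^2}{\Lambda_{j-1}(z)}=\mathbb E\prod_e\Big(1+\frac{t^2a_ea'_e}{\sigma_e^2}\Big).\tag{3}$$
All factors are positive.

**Level 2.** Only pairs in $A\times B$ contribute. The sums $\sum_{x\in A}t^2a_{xy}a'_{xy}/\sigma_{xy}^2$ are independent over $y\in B$, centered, and at most $t^2|A|$ in absolute value. By $1+x\le\exp(x)$ and Hoeffding's lemma, (3) is at most $\exp(|B|t^4|A|^2)=\exp(O(n^{-0.2}))$.

**Tags at levels $j\ge3$.** A vertex with words $\omega,\omega'$ in the two copies contributes
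$$\prod_{y\in B}\big(1+\kappa_y(-1)^{\langle c_y,\omega+\omega'\rangle}\big),\qquad0\le\kappa_y\le5t^2\beta_j^2\le1/|B|.$$
Fix the names, expand, and average over the pads. Only subsets with $\sum c_y^{\rm pad}=0$ survive, so the average is at most $1+\Xi$. Pads are independent and do not affect core pairs. All tags together therefore contribute at most $(1+1/n)^n<3$. It remains to bound the core pairs.

**Core pairs at level 3.** The sum $\sum_et^2a_ea'_e/\sigma_e^2$ over core pairs has mean zero, and $|a_e|,|a'_e|=O(n^{-1/2})$. Changing the two colors of one vertex changes it by $O(t^2)$. The bounded-differences inequality bounds its exponential moment by $\exp(O(nt^4))=O(1)$.

**Core pairs at level $3+i$.** For $u\in V_i$ with label $b$ and a core vertex $v\notin V_i$, the entry $a_{uv}$ is a function $a_v(b)$ with mean zero over $D_i$. Its variance parameter $\sigma_v^2$ does not depend on $u$. Define
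$$S(b,b')=t^2\sum_va_v(b)a_v(b')/\sigma_v^2.$$
This matrix has zero row sums and nonnegative diagonal.

If $v$ is already labeled, then $a_v(b)=T(b,\text{label of }v)+O(n^{-1/2})$. Otherwise $a_v(b)=O(n^{-1/2})$. The assigned labels are distinct, and $T$ has degrees below $2\sqrt n$ and codegrees at most one. Hence
$$S(b,b)=O(t^2\sqrt n)=o(1),\qquad|S(b,b')|=O(t^2)\quad(b\ne b').$$

Condition on the first injection, with image $I$. The second is its composition with a uniform permutation $\rho$ of $D_i$. We must bound $\mathbb E\exp\sum_{b\in I}S(b,\rho b)$.

The diagonal terms total at most $o(1)\cdot\mathrm{fix}(\rho)$. The number of fixed points satisfies $\mathbb E\exp(\lambda\,\mathrm{fix}(\rho))\le\exp(\exp(\lambda)-1)$ for $\lambda\ge0$, since its factorial moments are at most one. The off-diagonal sum has nonpositive mean and changes by $O(t^2)$ under a transposition. Exposing $\rho$ one value at a time, Azuma's bound gives $\exp(O(nt^4))=O(1)$ for the exponential moment of twice this sum. Cauchy–Schwarz combines the two estimates. □

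### B.4 EACH LEVEL CAN BE SAMPLED

We use two published algorithms. Both achieve any inverse-polynomial total variation error in sampling, and any inverse-polynomial relative error and failure probability in integration, in randomized polynomial time.

- Jerrum et al. (2004) approximate the permanent of a nonnegative matrix and sample permutations in proportion to their product weights.
- Lovász & Vempala (2006) sample and integrate efficiently evaluable log-concave functions. We need only functions whose logarithm has Hessian between $-I$ and $-I/2$ and polynomially bounded gradient at the origin.

**Lemma 9.** *Let $t\le\tau_j$. With overwhelming probability over $Z$, the following holds for every value of $\theta_{<j}$. In polynomial time, to any inverse-polynomial accuracy, one can sample $Q_j$ and, for $j\ge2$, approximate $N_j(Z)$ in relative error.*

*Proof.* **Level 1.** Write $\nu_{\bar p+g}(z_e)=\nu_{\bar p}(z_e)(1+g\psi_e)$, where $\psi_e=\pm2t+O(t^2)$. Then
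$$1+(\alpha_u+\alpha_v)\psi_{uv}=(1+\alpha_u\psi_{uv})(1+\alpha_v\psi_{uv})\exp\big((-4t^2+O(t^3))\alpha_u\alpha_v\big).$$
The errors total $O(t^3|A|^2)=o(1)$. Up to a uniform factor $1+o(1)$, the likelihood $\Lambda_1$ is therefore proportional to a product of explicit single-vertex weights times $\exp(-2t^2(\sum_u\alpha_u)^2)$. Dynamic programming samples this approximation, tracking the sizes of $A$ and $B$ and the integer $16r\sum_u\alpha_u$. Rejection sampling corrects the remaining factor.

**Level 2.** The law $Q_2$ and its normalizer factor over $y\in B$, with polynomially many values per factor.

**Level 3.** Sum out the pads, and encode the color of $u$ by a standard basis vector $x_u\in\mathbb R^k$. Let $p_{ii'}=O(n^{-1/2})$ be the density of $T$ between $D_i$ and $D_{i'}$. Up to an explicit constant, a coloring has weight
$$\prod_uh_u(x_u)\exp(\tfrac12\langle x,Jx\rangle),\qquad J_{(u,i),(v,i')}=\log(1+p_{ii'}\Psi_{uv}).$$
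Here the $h_u$ are explicit, $\Psi$ has zero diagonal, and $\Psi_{uv}=\frac{4t}{1-t^2}\big(Z_{uv}-\frac{1-t}2\big)$.

Let $E=Z-\mathbb E[Z\mid\theta]$, for the true $\theta$. Each off-diagonal entry of $E^2$ is a sum of independent centered bounded terms. With overwhelming probability, all have absolute value at most $\sqrt n\log n$. Thus $\|E\|\le n^{3/4}\log n$ and $\|\Psi\|\le5t(n^{3/4}\log n+tn)$. The same bound holds on every principal submatrix. Since $t\le n^{-0.26}$,
$$\|J\|=O(n^{-1/2}\|\Psi\|)+O(t^2)=o(1).$$

As $\|x\|$ is constant, we may replace $J$ by $J'=J+I/4$, so that $0\preceq J'\preceq I/2$. As in Bauerschmidt & Bodineau (2019), introduce an auxiliary field $g$ with joint weight
$$\prod_uh_u(x_u)\exp\big(\langle J'^{1/2}g,x\rangle-\|g\|^2/2\big).$$
Integrating over $g$ recovers the coloring weight, up to an explicit constant. Given $g$, the colors are independent, so $\mathrm{Cov}(x\mid g)\preceq I$. The marginal weight of $g$ is efficiently evaluable. Its logarithm has gradient of norm at most $\sqrt n$ at the origin, and Hessian
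$$-I+J'^{1/2}\,\mathrm{Cov}(x\mid g)\,J'^{1/2},$$
which lies between $-I$ and $-I/2$. We can therefore integrate and sample $g$, and then draw the colors and pads.

**Level $3+i$.** Pairs inside $V_i$ have clean probability zero. Hence $\Lambda_j$ is a constant times a product, over $u\in V_i$, of functions of the label and pad of $u$. Sum out the pads. The sum over injections is, up to an explicit factor, the permanent of the resulting weight matrix completed by rows of ones. Apply Jerrum et al. (2004), and then draw the pads. If $|V_i|>n_1$, the law is simply a product. □

### B.5 IMPORTANCE SAMPLING COMBINES THE LEVELS

The last step uses the principle that a polynomially bounded likelihood ratio permits efficient importance sampling (Chatterjee & Diaconis, 2018).

**Proof of Theorem 1(i).** Let $i$ be the first level with $t\le\tau_i$. By Lemma 7, at a cost $O(n^{-14})$ in total variation, we may assume that $\theta_{<i}$ is known. Lemma 9 samples the proposal $Q=\prod_{j\ge i}Q_j$. Set $F_j=N_j/\Lambda_{j-1}$. Telescoping gives the importance weight
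$$w(\theta,z):=\frac{\Pr(\theta_{\ge i}\mid z,\theta_{<i})}{Q(\theta_{\ge i})}=\frac{N_i(z)}{\Pr(z\mid\theta_{<i})}\prod_{j>i}F_j.\tag{4}$$
The first factor is common to all completions and has mean one. Lemma 9 approximates the others.

**The weight is polynomially bounded.** Let $P_j$ be the law in which $\theta$ has its prior and $z\sim\Lambda_j$. Thus $P_L$ is the true law. The marginal of $(\theta_{<j},z)$ under $P_j$ has density $F_j$ relative to its marginal under $P_{j-1}$. For $j>i$, Lemma 8 gives $\mathbb E_{P_j}[F_j\mathbf 1_{\mathcal G_j}]=O(1)$. With $R_j=\prod_{i<l\le j}F_l$, splitting according to whether $F_j>a$ yields
$$P_j(\mathcal G_j,\ R_j>ab)\le O(1/a)+a\,P_{j-1}(\mathcal G_{j-1},\ R_{j-1}>b).$$
Start from $R_i=1$ and induct over the constantly many levels. For every $C$, this gives a $C'$ such that $P_L(\mathcal G,\ R_L>n^{C'})\le n^{-C}$. Applying Markov's inequality to the first factor of (4), we obtain a constant $C_0$ with $\Pr(w>n^{C_0})=O(n^{-14})$.

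**Resampling is accurate.** Fix $(z,\theta_{<i})$. Draw $R=n^{C_0+14}$ independent proposals and select one in proportion to $w$. Since $\mathbb E_Qw=1$, Jensen's inequality shows that a completion is selected with probability at least
$$\frac{R\,Q(\theta_{\ge i})\,w}{w+R-1}\ge\Pr(\theta_{\ge i}\mid z,\theta_{<i})\,(1-w/R).$$
The selected completion and $Z$ therefore have the correct joint law up to $O(n^{-14})$. Sufficiently accurate subroutines preserve this bound. On exceptional inputs, stop after a fixed polynomial time and return the empty graph.

**From samples to a denoiser.** Given $\theta$ and $z$, the clean edges are independent with explicit probabilities. Algorithm 1 thus returns $\widehat Y$ such that $(\widehat Y,Z)$ is within $n^{-12}$ of $(Y,Z)$. Relabel the input uniformly at random and undo the relabeling at the end. This makes the algorithm equivariant and, because $\mu_X$ is invariant, preserves its accuracy.

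Let $\widehat d_e(z)=\Pr(\widehat Y_e=1\mid z)$ and $d_e=(1-2n^{-6})\widehat d_e+n^{-6}$. One run suffices to draw a bit of mean $d_e$. We have $\mathbb E|\widehat d_e-d_e^*|\le n^{-12}$, so $\mathbb E(d_e-d^*_e)^2\le4n^{-12}$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathcal E(d,t)\le\max_e\mathbb E\frac{(d_e-d_e^*)^2}{d_e(1-d_e)}\le8n^{-6}\le n^{-5}.\qquad\square$$

## C THE BARRIER FOR FEASIBLE DATA

Define the *gain* of an estimator $f$ as $\mathbb E\|Y\|^2-\mathbb E\|Y-f(Z_t)\|^2$. By orthogonality of conditional expectation, $\mathbb E\|f-d^*\|^2$ is the gain of $d^*$ minus the gain of $f$. The hypotheses of Theorem 3 imply $m\ge n^{4/3+2\delta}$, so the theorem follows from the next two lemmas.

### C.1 THE BAYES DENOISER FINDS THE TARGET

**Lemma 10.** *Under the hypotheses of Theorem 3, $d^*$ has gain at least $(1/4-o(1))m$.*

*Proof.* Among the at most $n^{2n}$ labeled copies $X'$ of members of $\mathcal X$, let $\widehat X$ maximize
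$$\langle Z_t,X'\rangle=m(1-t)/2+t\langle Y,X'\rangle+\langle\xi,X'\rangle,\qquad\xi=Z_t-\mathbb E[Z_t\mid Y].$$
Hoeffding's inequality gives $\mathbb E\max_{X'}|\langle\xi,X'\rangle|=O(\sqrt{mn\log n})=o(tm)$. Hence $\mathbb E\langle Y,\widehat X\rangle\ge m/2-o(m)$. The estimator $\widehat X/2$ has gain $\mathbb E\langle Y,\widehat X\rangle-m/4$, and $d^*$ does at least as well. □

### C.2 LOW-DEGREE DENOISERS DO NOT

**Lemma 11.** *Fix $0<\delta\le1/12$ and let $0<t\le n^{-1/6-\delta}$. For every relabeling-invariant distribution of $C_4$-free graphs, every estimator of degree at most $D=n^{\delta/3}$ has gain at most $O(n^{4/3})$.*

*Proof.* Put $\Delta=n^{2/3}$, and call vertices of degree at least $\Delta$ *hubs*. By Lemma 4, there are at most $2n^{1/3}$ hubs, and pairs meeting them contribute at most $2n$ to the gain. Condition on the underlying graph and on the placement of each hub. The other $N\ge n/2$ vertices are then uniformly permuted. Put $p=\Delta/N$. It suffices to bound the gain by $O(p^2)$ at each pair $e$ of nonhubs.

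**Reduction to cumulants.** We derive the form of the Schramm–Wein bound that we need. Realize corruption at a pair $a$ by forcing its value to one with probability $(1-t)/2$, forcing it to zero with the same probability, and otherwise copying $Y_a$. Let $g_a$ equal $2t/(1-t)$, $-2t/(1-t)$ and $0$ in these cases. Put $\widetilde Z_a=(Z_{t,a}-(1-t)/2)/t$. Given $Y$,
$$\mathbb E\widetilde Z_a=Y_a,\qquad\mathbb Eg_a=0,\qquad\mathbb Eg_a\widetilde Z_a=1,\qquad\mathbb Eg_a^2\le8t^2.$$

For a set $I$ of pairs, let $\kappa_I$ be the joint cumulant of $Y_e$ and $(Y_a)_{a\in I}$. Use superscript $I$ for products over $I$, and set $U=\sum_{|I|\le D}\kappa_Ig^I$. For $|I|\le D$, the moment–cumulant formula gives
$$\mathbb E[U\widetilde Z^I]=\sum_{I'\subseteq I}\kappa_{I'}\,\mathbb EY^{I\setminus I'}=\mathbb E[Y_e\widetilde Z^I].$$
The gain at $e$ is consequently
$$2\,\mathbb E[Uf_e]-\mathbb Ef_e^2\le\mathbb EU^2\le\sum_{|I|\le D}\kappa_I^2(8t^2)^{|I|}.\tag{5}$$

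**A cumulant bound.** Pairs of hubs are deterministic, so we may assume $I$ contains none. List $e$ and the members of $I$ as $q=|I|+1$ pairs. Let $V$ be the set of nonhubs they meet, with $v=|V|\le2q$. Suppose the listed pairs inside $V$ form a graph with $c$ components, and fix a spanning forest with $v-c$ edges. We claim that
$$|\kappa_I|\le(8q)^q\,p^{v-c}\,n^{-(c-1)/2}.\tag{6}$$

For a permutation $\sigma$ of $V$, let $|\sigma|$ be $v$ minus its number of cycles. Under $\mathbb E_\sigma$, map each cycle to one independent uniform nonhub of the underlying graph. Define
$$\Phi(s,y)=\sum_\sigma(-y/N)^{|\sigma|}\,\mathbb E_\sigma\prod_{a\text{ listed}}(1+s_aY_a).$$
The sum of the signs of the permutations fixing a map is one if the map is injective and zero otherwise. Thus $\Phi(s,1)$ is a positive constant times $\mathbb E\prod_a(1+s_aY_a)$ under the true law. If $\kappa(y)$ denotes the coefficient of $\prod_as_a$ in $\log\Phi$, then $\kappa(1)=\kappa_I$.

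The function $\kappa(y)$ vanishes to order at least $c-1$ at zero. To see this, replace the power of $-y/N$ attached to each nontrivial cycle by its own formal variable. Consider a monomial whose cycles do not connect all $c$ components. Setting the other cycle variables to zero preserves its coefficient and factors $\Phi$ over two disjoint nonempty groups of $s$-variables. No term of the logarithm then contains every $s_a$. All remaining monomials have degree at least $c-1$ in $y$.

Next consider the polydisc
$$|s_a|\le\frac1{8qp}\ \text{ on the forest},\qquad|s_a|\le\frac1{8q}\ \text{ elsewhere},\qquad|y|\le\frac{\Delta}{16q^2}.$$
Under independent uniform labels, a forest with $b$ edges is present with probability at most $p^b$. Identifying vertices along the cycles of $\sigma$ lowers the size of a spanning forest by at most $|\sigma|$. Hence any $b$ forest edges are present under $\mathbb E_\sigma$ with probability at most $p^{b-|\sigma|}$. Using $\sum_\sigma x^{|\sigma|}=\prod_{j<v}(1+jx)$, we get
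$$|\Phi-1|\le\Big(1+\frac1{8q}\Big)^q\prod_{j<v}\Big(1+\frac j{16q^2}\Big)-1\le\exp(1/4)-1<\frac12.$$
So $\log\Phi$ is analytic and bounded by one on the polydisc. Cauchy's estimate gives $|\kappa(y)|\le(8q)^qp^{v-c}$. Since $\Delta/(16q^2)\ge\sqrt n$, the Schwarz lemma gives (6).

**Summation.** Let $I$ have $j\ge1$ pairs, of which $j_1$ lie inside $V$. Then $v-c-1\le j_1$ and $np^2\le4n^{1/3}$. By (6),
$$n^{v-2}\kappa_I^2\le(8q)^{2q}p^2(np^2)^{v-c-1}\le(8q)^{2q}p^2(4n^{1/3})^{j_1}.$$
For given $(j,j_1,v)$, there are at most $n^{v-2}(4q^2)^{j_1}(4qn^{1/3})^{j-j_1}$ choices of $I$. There are at most $2q^2$ choices of $(j_1,v)$. Sets of size $j$ therefore contribute at most
$$128\,q^4p^2\big(2^{13}q^4n^{1/3}t^2\big)^j$$
to (5). Here $q=j+1\le2D$, and the expression in parentheses is $O(n^{-2\delta/3})$. The sum over $j\ge1$ is $o(p^2)$. The empty set contributes $(\mathbb EY_e)^2=O(p^2)$, which completes the proof. □
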